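\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\st}{\le_{\mathrm{st}}}
\newcommand{\dist}{\mathsf{d}}

\title{Monotone Convergence at the Hard Edge\\ of the Laguerre $\beta$-Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let $\lambda_1^N<\dots<\lambda_N^N$ be the Laguerre $\beta$-ensemble with weight $x^ae^{-x}$. For every $\beta>0$ and $a\ge0$ we couple the ensembles of all dimensions so that, simultaneously for all $k$, the rescaled eigenvalue $c_N\lambda_k^N$ decreases with $N$ to the $k$th point of the hard edge limit. The constant $c_N=\left(\Gamma(\beta N/2+a+1)/\Gamma(\beta N/2)\right)^{1/(a+1)}$ is the smallest possible, and with these constants monotonicity fails for $-1<a<0$. For $a\ge0$ it follows that the $L^1$-Wasserstein distance between the finite and limiting point counts on $[0,s]$ equals the difference of their means. We also give a closed formula, of order $N^{-2}$, for a Wasserstein distance between the entire point configurations. When $a$ is $0$ or $1$, we prove this formula as an upper bound.
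\end{abstract}

\section{Introduction}

\subsection{Rates of Convergence and the Sign of the Error}

A rate of convergence (ROC) tells us how far a finite random matrix is from its limit. It does not tell us on which side of the limit the matrix lies. When the side is known, the limit law becomes an inequality that holds in every dimension and on every scale.

Cai and Taljan \cite{CT} bound the $L^1$-Wasserstein distance between the eigenvalue counts of the classical unitary ensembles and those of their limits. At the hard edge of the Laguerre Unitary Ensemble (LUE) with parameter $a$, they obtain the rate $N^{-2}$. This requires multiplying the eigenvalues by the corrected factor
\[
\frac{4N}{\tau_N}=4N+2a+O(N^{-1}),\qquad \tau_N:=1-\frac a{2N}.
\]
A correction of the same kind is much older in the theory of orthogonal polynomials. By Sturm's comparison theorem, the $k$th zero of the Laguerre polynomial $L_N^{\alpha}$, multiplied by $4N+2\alpha+2$, exceeds the square of the $k$th positive zero of the Bessel function $J_\alpha$, for all $k\le N$ \cite[Section 6.31]{Sz}. So for zeros, the corrected scaling also fixes the sign of the error.

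We ask whether this is true of eigenvalues. \emph{Can the rescaled spectrum be coupled with its hard edge limit so that every eigenvalue lies to the right of the corresponding limit point?} There is little room for such a coupling. Each point fluctuates at order one, while the two laws differ at order $N^{-2}$. When $a=0$, the rescaled least eigenvalue has the same exponential law in every dimension \cite{Ed}, so it cannot move at all. We show that the coupling nevertheless exists, for every $\beta>0$ and $a\ge0$.

\subsection{The Laguerre Ensembles and Their Hard Edge}

Fix $\beta>0$ and $a>-1$, and write
\[
\theta:=\frac\beta2,\qquad \Delta(x):=\prod_{i<j}(x_j-x_i),\qquad \cC_n(t):=\{x\in\mathbb R^n:t<x_1<\dots<x_n\}.
\]
The \textbf{Laguerre $\beta$-ensemble} of dimension $N$ is the random vector $\lambda^N\in\cC_N(0)$ with density proportional to
\begin{equation}\label{density}
\Delta(x)^\beta\prod_{i=1}^Nx_i^ae^{-x_i}.
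\end{equation}
Let $G$ be an $m\times N$ matrix of independent standard Gaussians, with $m\ge N$. In the complex case the spectrum of $G^*G$ is the LUE, which is \eqref{density} with $\beta=2$ and $a=m-N$. In the real case the spectrum of $\frac12G^TG$ is \eqref{density} with $\beta=1$ and $a=(m-N-1)/2$. Thus the condition $a\ge0$ covers all of these matrices except the real square ones.

Our scaling constant is
\begin{equation}\label{cN}
c_N:=\left(\frac{\Gamma(\theta N+a+1)}{\Gamma(\theta N)}\right)^{\frac1{a+1}}=\theta N+\frac a2+O(N^{-1}).
\end{equation}
For the LUE it is the geometric mean of $N,N+1,\dots,m$. We put $X_k^N:=c_N\lambda_k^N$ for $k\le N$, and $X_k^N:=\infty$ for $k>N$.

Ram\'irez and Rider \cite{RR} proved that, for each $k$, the vector $N(\lambda_1^N,\dots,\lambda_k^N)$ converges in law. Hence $X^N$ converges in finite-dimensional distributions to a sequence $b=(b_1,b_2,\dots)$ with $0<b_1<b_2<\cdots$, which we call the \textbf{hard edge process}. For $\beta=2$ the points $4b_k$ form the \textbf{Bessel point process} \cite[Chapter 7]{Fo}, the determinantal process with kernel
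\[
K_{Bes,a}(x,y)=\frac14\int_0^1J_a(\sqrt{xu})J_a(\sqrt{yu})\,du.
\]

\subsection{Qualitative Statement of Results}

For a nondecreasing sequence $x$ in $(0,\infty]$, let $\cN_x(s):=\#\{k:x_k\le s\}$ be its counting function. We write $W_1(\xi,\eta)$ for the infimum of $\E|\xi-\eta|$ over all couplings of two random variables. We write $\xi\st\eta$ if $\PP\{\xi>s\}\le\PP\{\eta>s\}$ for all $s$. To compare whole configurations we use the metric
\begin{equation}\label{metric}
\dist(x,y):=\sum_{k\ge1}\left|x_k^{-2}-y_k^{-2}\right|=2\int_0^\infty|\cN_x(s)-\cN_y(s)|\,\frac{ds}{s^3},
\end{equation}
and $W_1^{\dist}$ denotes the infimum of $\E\,\dist$ over all couplings.

Let $a\ge0$. Our main result is that all the sequences $X^N$ can be placed on one probability space so that
\[
X^1\ge X^2\ge X^3\ge\dots\ge b
\]
coordinate by coordinate. No constant smaller than $c_N$ allows this. The coupling is optimal for $W_1^{\dist}$, and for the $W_1$ distance between the counts on every interval $[0,s]$, all at once. This lets us show that $W_1^{\dist}(X^N,b)=O(N^{-2})$, and compute this distance exactly when $a\notin\{0,1\}$.

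\subsection{Outline of Proof}

The following observation converts an ordering into a Wasserstein distance. It takes the place of the trace norm bound used in \cite{CT}, which comes from work of E.~Meckes and M.~Meckes and requires a determinantal process.

\begin{lemma}\label{order}
Let $X$ and $Y$ be random nondecreasing sequences in $(0,\infty]$. Suppose that $Y_k\le X_k$ for all $k$ almost surely, and that $\E\cN_X(s)<\infty$ for all $s$. Put $\delta(s):=\E\cN_Y(s)-\E\cN_X(s)$. Then
\[
W_1(\cN_X(s),\cN_Y(s))=\delta(s),\qquad W_1^{\dist}(X,Y)=\E\,\dist(X,Y)=2\int_0^\infty\delta(s)\,\frac{ds}{s^3}.
\]
\end{lemma}
\begin{proof}
Every coupling satisfies $\E|\cN_Y(s)-\cN_X(s)|\ge\delta(s)$. The given coupling attains equality for every $s$, because $\cN_Y\ge\cN_X$. Now integrate, using \eqref{metric}.
\end{proof}

To construct the ordering, we turn the ensemble of dimension $N$ into that of dimension $N-1$ by a deterministic motion. A wall starts at $0$ and moves to the right at unit speed. The eigenvalues also move to the right, with speeds that add up to $1$. Each time the wall catches an eigenvalue, that eigenvalue stops and leaves a mark. In Section \ref{wall} we choose the speeds so that the $N-1$ marks have exactly the law of $\lambda^{N-1}$.

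We must then show that each of these eigenvalues travels far enough before it is caught. We attach to it a forecast of its final position. The forecast starts at $c_N/c_{N-1}$ times the initial position and ends at the mark. It does not decrease during the motion, by Chebyshev's correlation inequality. It also does not decrease when another eigenvalue is caught. This last fact is the delicate step, and it reduces to a one-dimensional inequality proved in Section \ref{oneD}.

\section{Statement of Results}

\subsection{Exact Statements}

\begin{theorem}[Monotone coupling]\label{main}
Let $\beta>0$ and $a\ge0$. For every $N\ge2$ there is a measurable map $\Theta_N:\cC_N(0)\to\cC_{N-1}(0)$ such that $\Theta_N(\lambda^N)$ has the law of $\lambda^{N-1}$ and, for almost every $x$,
\begin{equation}\label{mapineq}
c_{N-1}\,\Theta_N(x)_k\ge c_N\,x_k\qquad(1\le k\le N-1).
\end{equation}
Consequently the ensembles of all dimensions and the hard edge process can be defined on one probability space so that, almost surely, for every $k$,
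\[
c_k\lambda_k^k\ge c_{k+1}\lambda_k^{k+1}\ge c_{k+2}\lambda_k^{k+2}\ge\cdots\qquad\text{and}\qquad\lim_{N\to\infty}c_N\lambda_k^N=b_k.
\]
\end{theorem}

\begin{theorem}[Optimality]\label{sharp}
Let $\beta>0$.
\begin{enumerate}
\item[(i)] Let $a\ge0$ and $c>0$. If $b_1\st c\lambda_1^N$, then $c\ge c_N$. If $N\ge2$ and $c\lambda_1^N\st\lambda_1^{N-1}$, then $c\le c_N/c_{N-1}$.
\item[(ii)] If $-1<a<0$, then $c_N\lambda_1^N\st c_{N-1}\lambda_1^{N-1}$ is false for every $N\ge2$.
\end{enumerate}
\end{theorem}

\begin{theorem}[ROC for the whole configuration]\label{rate}
Let $\beta>0$, $a\ge0$ and $N\ge1$. Define
\[
R_N:=\frac{1}{\theta a(a-1)(a+\theta)}\left(1-\frac{\theta N(\theta N+a)}{c_N^2}\right),
\]
extended by continuity in $a$ to $a=0$ and $a=1$. Then
\begin{equation}\label{rateeq}
W_1^{\dist}(X^N,b)=2\int_0^\infty W_1\big(\cN_{X^N}(s),\cN_b(s)\big)\,\frac{ds}{s^3}\le R_N,
\end{equation}
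with equality if $a\notin\{0,1\}$. For fixed $\beta$ and $a$,
\[
R_N=\frac{1}{6\theta^3(a+\theta)N^2}+O(N^{-3}).
\]
\end{theorem}

Theorem \ref{rate} carries mesoscopic information. In the coupling of Theorem \ref{main} it gives, for all $N$ and $s$,
\[
\E\sum_{k:\,b_k\le s}\left(1-\Big(\frac{b_k}{X_k^N}\Big)^2\right)\le s^2R_N,
\]
and every summand is nonnegative. So when $s=o(N)$, the relative errors of all the points in $[0,s]$ have a sum that tends to zero in mean. We do not claim that this range of $s$ is the largest possible.

The ordering persists under the scalings used in earlier work.

\begin{corollary}\label{linear}
Let $\beta>0$ and $a\ge0$. In the coupling of Theorem \ref{main}, $(\theta N+\frac a2)\lambda_k^N$ is nonincreasing in $N\ge k$ and converges to $b_k$, for every $k$.
\end{corollary}
\begin{proof}
Let $\psi=\Gamma'/\Gamma$ and $z=\theta N$. Then $\log c_N$ is the average of $\psi$ over $[z,z+a+1]$, and $\log(z+\frac a2)$ is the average of $\psi$ over the concentric interval of length $1$. Since $\psi$ is concave and $\psi'$ is convex, the ratio $(z+\frac a2)/c_N$ is at least $1$ and is nonincreasing in $z$. It tends to $1$ by \eqref{cN}.
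\end{proof}

\begin{corollary}\label{LUE}
Let $\beta=2$ and $0\le a<2N$. Let $K_N^{Hard}$ be the kernel of the LUE points $4N\lambda_k^N/\tau_N$. Let $\cN_N^{Hard}$ and $\cN_{Bes,a}$ be the numbers of these points and of Bessel points in $[0,s]$. For every $s>0$ we have $\cN_N^{Hard}\st\cN_{Bes,a}$ and
\[
W_1(\cN_N^{Hard},\cN_{Bes,a})=\int_0^s\big(K_{Bes,a}(x,x)-K_N^{Hard}(x,x)\big)\,dx.
\]
In particular, the distribution function of the scaled least eigenvalue never exceeds its limit.
\end{corollary}
\begin{proof}
We have $N/\tau_N\ge N+\frac a2$, so $4N\lambda_k^N/\tau_N\ge4b_k$ by Corollary \ref{linear}. Apply Lemma \ref{order}.
\end{proof}

\subsection{Comparison with Other Results}

The closest result is \cite[Theorem 2.2]{CT}. For $\beta=2$, integer $a\ge0$ and large $N$, it bounds the $W_1$ distance between the counts on a subset of $[0,s]$ by $h(s)/N^2$, through the trace norm of the difference of the two kernels. Its authors conjecture that the exponent is optimal. Corollary \ref{LUE} shows that on the interval $[0,s]$ itself the distance is exactly the \emph{trace} of that difference. Theorem \ref{rate} gives the exponent $2$ for every $\beta>0$ and $a\ge0$ after integration in $s$, with a matching lower bound for $a\notin\{0,1\}$. Unlike \cite{CT}, we do not treat counts on arbitrary sets.

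The $N^{-1}$ correction for the least LUE eigenvalue, and its removal by rescaling, were studied in \cite{EGP,Bo,PS}. Forrester and Trinh \cite{FT} identified $N+a/\beta$ as the right scale for general $\beta$. They obtained the rate $N^{-2}$ for the least eigenvalue under an integrality condition on $a$, and for the density when $\beta$ is even. Recent developments are in \cite{FRS1,FRS2}. These are expansions as $N\to\infty$, and they do not order the laws at a given $N$.

The ensembles of consecutive dimensions have a classical interlacing coupling, under which the rescaled eigenvalues converge almost surely; see Assiotis and Najnudel \cite{AN}. Interlacing gives $\lambda_k^{N-1}\ge\lambda_k^N$. The content of \eqref{mapineq} is the additional factor $c_N/c_{N-1}$, without which nothing survives in the scaling limit. Pedreira \cite{Pe} and Baslingker \cite{Ba} proved stochastic comparisons between different values of $\beta$ at the upper end of the spectrum. Hutn\'ik \cite{Hu} studies monotonicity in the dimension for expected fractional moments of the LUE. We know of no earlier stochastic ordering between the rescaled Laguerre spectrum and its hard edge limit.

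The proof uses the tridiagonal change of variables of Dumitriu and Edelman \cite{DE}, in the form given by Krishnapur, Rider and Vir\'ag \cite{KRV}. Perturbing the corner entry of a tridiagonal model is familiar from spiked ensembles \cite{BV}. Building a transport map by solving a continuity equation goes back to Moser \cite{Mo}, and approximate maps of this kind between $\beta$-ensembles with different potentials appear in \cite{BFG}.

We do not address the Jacobi ensembles. We also leave open whether some other normalization gives a monotone coupling when $-1<a<0$.

\section{Proofs}

Throughout Sections \ref{wall}--\ref{coupling} we fix $\beta>0$, $a\ge0$ and $N\ge2$.

We need one fact about Jacobi matrices. Let $J$ be a real symmetric tridiagonal $n\times n$ matrix, with diagonal entries $\alpha_i$ and off-diagonal entries $\eta_i>0$. Let $x_1<\dots<x_n$ be its eigenvalues, and let $q_i$ be the squared first coordinate of the $i$th unit eigenvector. Then the map $J\mapsto(x,q)$ sends the measure
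\begin{equation}\label{jacobi}
\mathfrak m(dJ):=\prod_{i=1}^nd\alpha_i\prod_{i=1}^{n-1}\eta_i^{\beta(n-i)-1}d\eta_i
\qquad\text{to a multiple of}\qquad \Delta(x)^\beta dx\otimes\mathrm{Dir}_n(dq),
\end{equation}
where $\mathrm{Dir}_n$ is the Dirichlet law with all $n$ parameters equal to $\theta$. See \cite{DE} and the proof of \cite[Proposition 2]{KRV}.

Recall also that under $\mathrm{Dir}_n$, for $n\ge2$, the variable $1-q_k$ has the law $\mathrm{Beta}((n-1)\theta,\theta)$. It is independent of the vector $(q_i/(1-q_k))_{i\ne k}$, which has the law $\mathrm{Dir}_{n-1}$.

\subsection{The moving wall}\label{wall}

The motion proceeds in stages. At stage $j$ there are marks $0=s_0<s_1<\dots<s_j$ and $n:=N-j$ remaining particles. Put
\[
\gamma_0:=a,\qquad\gamma_1=\dots=\gamma_j:=\beta,\qquad A_j:=a+j\beta,\qquad g_j(z):=\prod_{l=0}^j(z-s_l)^{\gamma_l}.
\]
At time $t$ the wall is at position $t$. For $t\ge s_j$ and $x_1,\dots,x_n>t$, and with $q$ distributed as $\mathrm{Dir}_n$, define
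\begin{equation}\label{speed}
H_l:=\sum_{i=1}^nq_i\,\frac{x_i-t}{x_i-s_l}\in(0,1],\qquad\Phi:=\prod_{l=0}^jH_l^{\gamma_l},\qquad v_i(t,x):=\frac{\E[q_i\Phi]}{\E\Phi}.
\end{equation}
The speeds $v_i$ are smooth and positive, and their sum is $1$. For $x\in\cC_n(t)$ let
\[
p_j(t,x):=e^t\,\Delta(x)^\beta\prod_{i=1}^ng_j(x_i)e^{-x_i}\cdot\E\Phi.
\]
Note that $p_0(0,\cdot)$ is the function \eqref{density}.

\begin{proposition}\label{continuity}
On the region $\{t>s_j,\ x\in\cC_n(t)\}$ we have $\partial_tp_j+\sum_i\partial_{x_i}(v_ip_j)=0$.
\end{proposition}
\begin{proof}
Let $E:=e_1e_1^T$, and for a Jacobi matrix $T$ put
\[
F(T):=e^{-\operatorname{tr}T}\prod_{l=0}^j\big|\det\big(T-s_l(I-E)\big)\big|^{\gamma_l}.
\]
Suppose that $J=T+tE$ has spectral data $(x,q)$ with $x\in\cC_n(t)$. By the formula for a rank-one perturbation of a determinant,
\[
\det\big(T-s_l(I-E)\big)=\det\big(J-s_lI-(t-s_l)E\big)=H_l\prod_{i=1}^n(x_i-s_l).
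\]
Hence $F(T)=e^t\,\Phi\prod_ig_j(x_i)e^{-x_i}$.

The measure $\mathfrak m$ is invariant under $T\mapsto T+tE$, and first-order perturbation theory gives $\frac d{dt}x_i(T+tE)=q_i(T+tE)$. So for smooth $\varphi$ with compact support in the region, \eqref{jacobi} yields
\[
\iint\Big(\partial_t\varphi+\sum_iv_i\,\partial_{x_i}\varphi\Big)p_j\,dx\,dt
=C\int F(T)\int\frac d{dt}\Big[\varphi\big(t,x(T+tE)\big)\Big]dt\;\mathfrak m(dT)=0.\qedhere
\]
\end{proof}

\begin{proposition}\label{exit}
Let $n\ge2$. For $x\in\cC_n(s_j)$, the solution of $\dot x(t)=v(t,x(t))$ with $x(s_j)=x$ stays in $\cC_n(t)$ up to a finite time $s>s_j$, at which $x_1(s)=s$. The map $x\mapsto(s,x')$, where $x':=(x_2(s),\dots,x_n(s))$, sends the measure $p_j(s_j,x)\,dx$ to
\begin{equation}\label{exitlaw}
C_j\,g_j(s)\,e^{-s}\,p_{j+1}(s,x')\,ds\,dx',\qquad s>s_j,\quad x'\in\cC_{n-1}(s).
\end{equation}
Here $p_{j+1}$ is formed with the new mark $s_{j+1}=s$, and $C_j$ does not depend on the marks.
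\end{proposition}
\begin{proof}
The field $v$ is smooth on $\{\min_ix_i>t\}$, and $v_i=v_{i'}$ when $x_i=x_{i'}$. By uniqueness for ordinary differential equations, particles do not collide before one of them reaches the wall. Each gap $x_i-t$ is strictly decreasing, and the sum of the gaps decreases at rate $n-1$. So the wall reaches $x_1$ at a finite time $s$. The positions have limits at that time because the speeds are bounded.

Fix $\varepsilon\in(0,1)$, and let $S_\varepsilon$ be the hypersurface $\{t>s_j,\ x\in\cC_n(t),\ x_1=t+\varepsilon\}$. A trajectory that starts with $x_1>s_j+\varepsilon$ crosses $S_\varepsilon$ exactly once, and transversally. Every point of $S_\varepsilon$ is reached in this way, since the gaps increase when time runs backward.

By Proposition \ref{continuity}, the space-time field $(p_j,p_jv)$ is divergence free, so its flux is preserved along trajectories. Therefore the crossing map sends $p_j(s_j,x)\mathbf 1_{\{x_1>s_j+\varepsilon\}}dx$ to the measure with density
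\[
(1-v_1)\,p_j\,\big|_{x_1=t+\varepsilon}
\]
in the coordinates $(t,x_2,\dots,x_n)$.

As $\varepsilon\to0$, the crossing point tends to $(s,x')$. The densities vanish unless $s_j<t<x_2$. They are bounded, uniformly in $\varepsilon$, by a polynomial in $x_2,\dots,x_n$ times $e^{-x_2-\dots-x_n}$. By dominated convergence, the image of $p_j(s_j,x)\,dx$ has as its density their pointwise limit.

To find this limit, write $q_i=(1-q_1)q_i'$ for $i\ge2$. At $x_1=t=s$ we have $H_l=(1-q_1)H_l'$, where $H_l'$ is formed from $q'$ and $x'$. So the limit is
\[
g_j(s)\,\Delta(x')^\beta\prod_{i=2}^n(x_i-s)^\beta g_j(x_i)e^{-x_i}\cdot\E(1-q_1)^{A_j+1}\cdot\E\prod_{l=0}^j(H_l')^{\gamma_l}.
\]
With $s_{j+1}=s$ we have $(z-s)^\beta g_j(z)=g_{j+1}(z)$, and $H'_{j+1}=1$ at time $s$. This gives \eqref{exitlaw} with $C_j=\E(1-q_1)^{A_j+1}$.
\end{proof}

Start from $x\in\cC_N(0)$ and run the stages $j=0,\dots,N-2$ in turn, each from the positions $x'$ left by the one before. By Proposition \ref{exit} this is possible for almost every $x$. We define
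\[
\Theta_N(x):=(s_1,\dots,s_{N-1}),
\]
and give $\Theta_N$ a fixed value on the exceptional null set.

\begin{proposition}\label{law}
The vector $\Theta_N(\lambda^N)$ has the law of $\lambda^{N-1}$.
\end{proposition}
\begin{proof}
By Proposition \ref{exit} and induction on $j$, the marks $s_1,\dots,s_j$ and the positions $x$ of the remaining particles at time $s_j$ have joint density proportional to
\[
\Delta(s_1,\dots,s_j)^\beta\prod_{l=1}^js_l^ae^{-s_l}\cdot p_j(s_j,x).
\]
When $j=N-1$ one particle remains, and $p_{N-1}(t,x)=(x-t)^{A_{N-1}}e^{-(x-t)}$. The integral of this function over $x>t$ does not depend on $t$ or on the marks.
\end{proof}

\subsection{A one-dimensional inequality}\label{oneD}

The next lemma will control the passage from one stage to the next.

\begin{lemma}\label{key}
Let $\theta>0$, let $y_l\ge0$ and $\gamma_l\ge0$ for finitely many $l$, and put $A:=\sum_l\gamma_l$. Let $P>A+1+\theta$ and
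\[
\omega(x):=e^x\prod_l(e^x+y_l)^{\gamma_l},\qquad f(x):=e^{-Px}(1-e^{-x})^{\theta-1}\quad(x>0),
\]
with $f:=0$ on $(-\infty,0]$. If $x_0>0$ satisfies $\int f(x)\int_{x_0}^x\omega(t)\,dt\,dx=0$, then
\begin{equation}\label{keyineq}
\int e^{-\theta x}f(x)\int_{x_0}^xe^{2\theta t}\omega(t)\,dt\,dx\ge0.
\end{equation}
\end{lemma}
\begin{proof}
The integrals converge absolutely because $P>A+1+\theta$. We pair the points $x_0+d$ and $x_0-d$ for $d>0$.

Let $\ell(t):=\log\omega(x_0+t)-\log\omega(x_0)$. The function $\sigma=e^x/(e^x+y)$ satisfies $\sigma'=\sigma(1-\sigma)$, and so
\begin{equation}\label{ell}
1\le\ell'\le A+1,\qquad0\le\ell''\le\frac A4,\qquad|\ell'''|\le\frac A4.
\end{equation}
Put $\Omega_\pm(d):=\int_0^de^{\ell(\pm t)}dt$, and let $\xi_\pm$ be a random variable on $[0,d]$ with density $e^{\ell(\pm t)}/\Omega_\pm(d)$. The density of $\xi_+$ is increasing and that of $\xi_-$ is decreasing. The density of $d-\xi_-$ is proportional to $e^{\ell(t-d)}$, and $\ell(t)-\ell(t-d)$ is nondecreasing in $t$. Hence
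\begin{equation}\label{orders}
\xi_-\st\xi_+\qquad\text{and}\qquad d-\xi_-\st\xi_+.
\end{equation}

\medskip\noindent\emph{Step 1: reduction to a change of sign.}
Let
\[
\chi(d):=f(x_0+d)\Omega_+(d)-f(x_0-d)\Omega_-(d).
\]
The hypothesis says that $\int_0^\infty\chi=0$. Up to a positive factor, the left side of \eqref{keyineq} is
\[
\int_0^\infty\big[f(x_0+d)\Omega_+(d)M_+(d)-f(x_0-d)\Omega_-(d)M_-(d)\big]\,\mathrm dd,\qquad M_\pm(d):=\E e^{\pm\theta(2\xi_\pm-d)}.
\]
By \eqref{orders} we have $M_-\le M_+$. So it suffices to show that $\int_0^\infty M_+\chi\ge0$.

The function $M_+$ is nondecreasing. Indeed, $M_+(d)=\int e^{\theta du}\nu_d(\mathrm du)$, where $\nu_d$ is the law on $[-1,1]$ with density proportional to $\exp\ell(d(1+u)/2)$. The logarithmic derivative of this density is positive and increases with $d$. Thus $\nu_d$ has nonnegative mean and increases stochastically with $d$. For $d'>d$ we get
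\[
\int e^{\theta d'u}\nu_{d'}(\mathrm du)\ge\int e^{\theta d'u}\nu_d(\mathrm du)\ge\int e^{\theta du}\nu_d(\mathrm du).
\]
The second inequality holds because the moment generating function of $\nu_d$ is convex and has nonnegative slope at $0$.

It is therefore enough to find $d_*>0$ such that $\chi\le0$ on $(0,d_*)$ and $\chi\ge0$ on $(d_*,\infty)$. For then $\int M_+\chi=\int(M_+-M_+(d_*))\chi\ge0$.

For $d\ge x_0$ we have $\chi(d)>0$. For $0<d<x_0$, the sign of $\chi(d)$ is that of
\[
L(d):=Q(d)-2Pd+(\theta-1)\Lambda(d),
\]
where
\[
Q:=\log\frac{\Omega_+}{\Omega_-},\qquad\Lambda(d):=\log\frac{1-e^{-x_0-d}}{1-e^{-x_0+d}}=\sum_{m\ge1}\frac2me^{-mx_0}\sinh(md).
\]
Since $\ell(t)\le\ell(t-d)+(A+1)d$, we have $Q(d)\le(A+1)d$. If $\theta\le1$, then $L<0$ and we take $d_*=x_0$. From now on let $\theta>1$.

\medskip\noindent\emph{Step 2: a bound on $Q$.}
We claim that
\begin{equation}\label{Qbound}
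d\,Q'(d)-Q(d)\ge-\frac A4\,d^2\min\{1,d\}.
\end{equation}
Integration by parts gives $d\,\Omega_\pm'(d)/\Omega_\pm(d)=1+\E[\pm\xi_\pm\,\ell'(\pm\xi_\pm)]$. Let $\rho_+$ and $\rho_-$ be the densities of $\xi_+$ and of $d-\xi_-$, and put $h_\pm:=\int\rho_\pm\log\rho_\pm$. Then $\log\Omega_\pm(d)=\E\ell(\pm\xi_\pm)-h_\pm$. Therefore
\[
d\,Q'(d)-Q(d)=\E\phi(\xi_+)-\E\phi(-\xi_-)+h_+-h_-,\qquad\phi(t):=t\ell'(t)-\ell(t)=\int_0^tr\,\ell''(r)\,dr.
\]
Relative entropy is nonnegative and $\rho_-$ is increasing, so \eqref{orders} gives
\[
h_+\ge\E\log\rho_-(\xi_+)\ge\E\log\rho_-(d-\xi_-)=h_-.
\]
Since $\phi$ is nondecreasing on $[0,\infty)$, \eqref{orders} also gives $\E\phi(\xi_+)\ge\E\phi(\xi_-)$. Finally, for $0\le t\le d$, by \eqref{ell},
\[
\phi(t)-\phi(-t)=\int_0^tr\big(\ell''(r)-\ell''(-r)\big)\,dr\ge-\frac{d^2}2\cdot\frac A4\min\{1,2d\}.
\]
These three bounds imply \eqref{Qbound}.

\medskip\noindent\emph{Step 3: every zero of $L$ is an upcrossing.}
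The function $x\coth x$ is increasing on $(0,\infty)$, so the series for $\Lambda$ gives $d\,\Lambda'(d)\ge(d\coth d)\Lambda(d)$. We also have
\[
d\coth d-1\ge(\coth1-1)\,d\min\{1,d\}\ge0.3\,d\min\{1,d\}.
\]
For $d\le1$ this follows from $d\coth d-1=\sum_{m\ge1}2d^2/(d^2+\pi^2m^2)$. For $d\ge1$ it holds because $\coth d-1/d$ is increasing.

Suppose that $L(d)=0$. Then $(\theta-1)\Lambda(d)=2Pd-Q(d)\ge(A+1)d$, and hence
\begin{align*}
d\,L'(d)=d\,L'(d)-L(d)&=\big(d\,Q'(d)-Q(d)\big)+(\theta-1)\big(d\,\Lambda'(d)-\Lambda(d)\big)\\
&\ge\Big(0.3(A+1)-\frac A4\Big)d^2\min\{1,d\}>0.
\end{align*}
So $L$ has at most one zero in $(0,x_0)$, and it passes there from negative to positive values. If there is a zero, we take it as $d_*$. If there is none, then $L<0$ throughout because $\int\chi=0$, and we take $d_*=x_0$.
\end{proof}

\subsection{The monotone coupling}\label{coupling}

Fix $k\le N-1$ and follow the particle that starts at $x_k$. It is present during the stages $j=0,\dots,k-1$, and it is caught at time $s_k$. Let $D(t)$ be its distance from the wall. The function $D$ is continuous, is positive before time $s_k$, and satisfies $D(0)=x_k$ and $D(s_k)=0$.

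For each of these stages let $V_j\ge1$ be a random variable with
\[
V_j^{-1}\sim\mathrm{Beta}(P_j,\theta),\qquad P_j:=(N-j-1)\theta+A_j+1=(N+j-1)\theta+a+1.
\]
Since $j\le N-2$, we have $\E V_j^{A_j+1}<\infty$. Let $G_j(z):=\int_{s_j}^zg_j$, which is strictly increasing on $[s_j,\infty)$. The \textbf{forecast} at stage $j$ is
\[
Y_j(t):=G_j^{-1}\Big(\E\,G_j\big(t+D(t)V_j\big)\Big),\qquad s_j\le t\le s_{j+1},
\]
where the expectation is over $V_j$ only.

\begin{proposition}\label{during}
For $0\le j\le k-1$, the function $Y_j$ is nondecreasing on $[s_j,s_{j+1}]$.
\end{proposition}
\begin{proof}
Fix $t\in(s_j,s_{j+1})$. Let $B$ be the Dirichlet weight of our particle in \eqref{speed}, let $U:=1-B$, and let $r_l:=D/(D+t-s_l)$. Then $H_l=Br_l+UH_l'$, where the variables $H_l'\in(0,1]$ are jointly independent of $B$. We factor this as
\[
H_l=(Br_l+U)\left(1-(1-H_l')\frac{U}{Br_l+U}\right),\qquad Br_l+U=\frac{D+U(t-s_l)}{D+t-s_l}.
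\]
The second factor of $H_l$ is positive and nonincreasing in $U$, and every $\gamma_l$ is nonnegative. This is where we use $a\ge0$. It follows that $\E[\Phi\mid U]$ is the product of a positive nonincreasing function of $U$ and
\[
\Pi:=\prod_{l=0}^j\big(D+U(t-s_l)\big)^{\gamma_l}=U^{A_j}g_j(t+D/U).
\]
Chebyshev's correlation inequality, applied to the law of $U$ weighted by $\Pi$, now gives
\[
\dot D=-\frac{\E[U\Phi]}{\E\Phi}\ge-\frac{\E[U\Pi]}{\E\Pi}.
\]
Equivalently,
\[
\E\big[U^{A_j+1}g_j(t+D/U)(1+\dot D/U)\big]\ge0.
\]
The law of $U$ is $\mathrm{Beta}((N-j-1)\theta,\theta)$, and weighting it by $U^{A_j+1}$ gives the law of $V_j^{-1}$. Hence
\[
\frac d{dt}\,\E\,G_j(t+DV_j)=\E\big[g_j(t+DV_j)(1+\dot DV_j)\big]\ge0.
\]
Differentiation under the expectation, and continuity at the two endpoints, follow from $\E V_j^{A_j+1}<\infty$.
\end{proof}

\begin{proposition}\label{between}
For $0\le j\le k-2$ we have $Y_{j+1}(s_{j+1})\ge Y_j(s_{j+1})$.
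\end{proposition}
\begin{proof}
Write $s:=s_{j+1}$, $D:=D(s)>0$ and $Y:=Y_j(s)$. We apply Lemma \ref{key} with $y_l=(s-s_l)/D$ for $0\le l\le j$, with $A=A_j$, and with $P=P_j$. Since $j\le N-3$, we have $P\ge A+1+2\theta$.

The density of $\log V_j$ is proportional to $f$. Since $P_{j+1}=P_j+\theta$, the density of $\log V_{j+1}$ is proportional to $e^{-\theta x}f(x)$. Because $V_j>1$ almost surely, we can write $Y=s+De^{x_0}$ with $x_0>0$. The substitution $z=s+De^t$ gives
\begin{align*}
G_j(s+De^x)-G_j(Y)&=D^{A+1}\int_{x_0}^x\omega(t)\,dt,\\
G_{j+1}(s+De^x)-G_{j+1}(Y)&=D^{A+1+\beta}\int_{x_0}^xe^{2\theta t}\omega(t)\,dt.
\end{align*}
By the definition of $Y$, the first line has mean zero at $x=\log V_j$. By Lemma \ref{key}, the second line has nonnegative mean at $x=\log V_{j+1}$. That is, $G_{j+1}(Y_{j+1}(s))\ge G_{j+1}(Y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{law} identifies the law of $\Theta_N(\lambda^N)$. We have $G_0(z)=z^{a+1}/(a+1)$ and
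\[
\E V_0^{a+1}=\frac{\Gamma((N-1)\theta)\,\Gamma(N\theta+a+1)}{\Gamma(N\theta)\,\Gamma((N-1)\theta+a+1)}=\Big(\frac{c_N}{c_{N-1}}\Big)^{a+1}.
\]
So $Y_0(0)=c_Nx_k/c_{N-1}$. At the other end, $D(s_k)=0$ gives $Y_{k-1}(s_k)=s_k$. Propositions \ref{during} and \ref{between} now yield $s_k\ge c_Nx_k/c_{N-1}$, which is \eqref{mapineq}.

By Kolmogorov's extension theorem there is a sequence $(\lambda^N)_{N\ge1}$ with the Laguerre marginals such that $\lambda^{N-1}=\Theta_N(\lambda^N)$ for all $N\ge2$. Almost surely, each $X_k^N$ is nonincreasing in $N$ and so converges. The limit sequence has the law of $b$, since $b$ is the limit in law.
\end{proof}

\subsection{Optimality and the rate}

We first record the behavior near $0$, for any $a>-1$. By Selberg's formula \cite[Section 4.7]{Fo},
\[
Z_N(a):=\int_{\mathbb R_+^N}|\Delta(x)|^\beta\prod_ix_i^ae^{-x_i}\,dx=\prod_{i=0}^{N-1}\frac{\Gamma(a+1+i\theta)\,\Gamma(1+(i+1)\theta)}{\Gamma(1+\theta)}.
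\]
The one-point intensity of $\lambda^N$ is $t^au_N(t)$, where
\begin{equation}\label{intensity}
u_N(t):=\frac{Ne^{-t}}{Z_N(a)}\int_{\mathbb R_+^{N-1}}|\Delta(x)|^\beta\prod_{i=1}^{N-1}|x_i-t|^\beta x_i^ae^{-x_i}\,dx.
\end{equation}
In particular,
\begin{equation}\label{atzero}
u_N(0)=\frac{NZ_{N-1}(a+\beta)}{Z_N(a)}=Kc_N^{a+1},\qquad K:=\frac{\Gamma(\theta)}{\Gamma(a+1)\Gamma(a+1+\theta)},
\end{equation}
and $K$ does not depend on $N$.

\begin{proof}[Proof of Theorem \ref{sharp}]
(i) The density of $\lambda_1^N$ at $t$ is $t^a$ times the expression \eqref{intensity} with the integral restricted to $(t,\infty)^{N-1}$. This restricted expression is at most $u_N(0)$, and it tends to $u_N(0)$ as $t\to0$. By \eqref{atzero}, for every $N$,
\[
\PP\{X_1^N\le s\}\le\frac{Ks^{a+1}}{a+1}\quad(s>0),\qquad\PP\{X_1^N\le s\}\sim\frac{Ks^{a+1}}{a+1}\quad(s\to0).
\]
The upper bound passes to $b_1$. Since $\PP\{c\lambda_1^N\le s\}\sim(c_N/c)^{a+1}Ks^{a+1}/(a+1)$, both claims follow on letting $s\to0$.

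(ii) Translating the variables by $t$ gives
\[
\PP\{\lambda_1^N>t\}=\frac{e^{-Nt}}{Z_N(a)}\int_{\mathbb R_+^N}|\Delta(x)|^\beta\prod_i(x_i+t)^ae^{-x_i}\,dx=e^{-Nt+O(\log t)}\qquad(t\to\infty).
\]
So $X_1^N\st X_1^{N-1}$ requires $c_{N-1}/c_N\ge(N-1)/N$. Let $U$ have the law $\mathrm{Beta}((N-1)\theta,\theta)$. For $0<a+1<1$, Jensen's inequality gives instead
\[
\frac{c_{N-1}}{c_N}=\big(\E U^{a+1}\big)^{\frac1{a+1}}<\E U=\frac{N-1}N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
The first equality in \eqref{rateeq} follows from Theorem \ref{main} and Lemma \ref{order}. Put
\[
I_N(\varepsilon):=2\int_\varepsilon^\infty\E\cN_{X^N}(s)\,\frac{ds}{s^3}=\E\sum_{k=1}^N\min\big\{\varepsilon^{-2},(X_k^N)^{-2}\big\}.
\]
For $M>N$, Theorem \ref{main} shows that $I_M(\varepsilon)-I_N(\varepsilon)$ is nonnegative, and that it increases as $\varepsilon$ decreases or $M$ increases. By monotone convergence,
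\begin{equation}\label{doublelimit}
W_1^{\dist}(X^N,b)=\lim_{M\to\infty}\lim_{\varepsilon\to0}\big(I_M(\varepsilon)-I_N(\varepsilon)\big)=\sup_{M>N,\ \varepsilon>0}\big(I_M(\varepsilon)-I_N(\varepsilon)\big).
\end{equation}

First let $a>1$, and write $S_r:=\sum_k(\lambda_k^N)^{-r}$. Integrate \eqref{density} by parts against the three vector fields whose $i$th components are $1$, $\sum_kx_k^{-1}$ and $x_i^{-1}$. The boundary terms vanish, and we obtain
\[
a\,\E S_1=N,\qquad a\,\E S_1^2=N\,\E S_1+\E S_2,\qquad(a-1+\theta)\,\E S_2=\E S_1+\theta\,\E S_1^2.
\]
Solving these equations gives the known inverse moment
\[
\int_0^\infty t^{a-2}u_N(t)\,dt=\E S_2=m_N:=\frac{N(\theta N+a)}{a(a-1)(a+\theta)}.
\]

Next we continue this identity in $a$. The function \eqref{intensity} is holomorphic in $a$ for $\operatorname{Re}a>0$. Locally uniformly in such $a$, it decays exponentially in $t$ and satisfies $u_N(t)-u_N(0)=O(t)$. The last bound holds because $\big||x-t|^\beta-x^\beta\big|$ is $O(tx^{\beta-1})$ for $x\ge2t$ and is $O(t^\beta)$ for $x<2t$. Therefore
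\[
m_N=\int_0^1t^{a-2}\big(u_N(t)-u_N(0)\big)\,dt+\frac{u_N(0)}{a-1}+\int_1^\infty t^{a-2}u_N(t)\,dt
\]
for all $a>0$ with $a\ne1$. For these $a$, we split the integral that defines $I_N(\varepsilon)$ at $t=\varepsilon/c_N$ and use \eqref{atzero}:
\begin{align*}
I_N(\varepsilon)&=\frac1{\varepsilon^2}\int_0^{\varepsilon/c_N}t^au_N(t)\,dt+\frac1{c_N^2}\int_{\varepsilon/c_N}^\infty t^{a-2}u_N(t)\,dt\\
&=\frac{m_N}{c_N^2}+K\varepsilon^{a-1}\Big(\frac1{a+1}-\frac1{a-1}\Big)+O(\varepsilon^a).
\end{align*}
The middle term diverges as $\varepsilon\to0$ when $a<1$. However, it does not depend on $N$, so it cancels in \eqref{doublelimit}. Since $c_M\sim\theta M$, we conclude that
\[
W_1^{\dist}(X^N,b)=\lim_{M\to\infty}\frac{m_M}{c_M^2}-\frac{m_N}{c_N^2}=R_N\qquad(a>0,\ a\ne1).
\]

At $a=0$ and $a=1$ we have $c_N^2=\theta N(\theta N+a)$, so the singularities of $R_N$ there are removable. For fixed $M$ and $\varepsilon$, both sides of the inequality $I_M(\varepsilon)-I_N(\varepsilon)\le R_N$ are continuous in $a\ge0$. Hence it also holds at $a=0$ and $a=1$, and \eqref{doublelimit} gives \eqref{rateeq} in these two cases.

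Finally, let $\zeta:=\theta N+\frac a2$. Stirling's series gives $\log c_N=\log\zeta-a(a+2)/(24\zeta^2)+O(N^{-3})$. Since $\theta N(\theta N+a)=\zeta^2-a^2/4$, we get
\[
1-\frac{\theta N(\theta N+a)}{c_N^2}=\frac{a(a-1)}{6\theta^2N^2}+O(N^{-3}).
\]
This proves the expansion of $R_N$ for $a\notin\{0,1\}$. The estimate is uniform for complex $a$ on small circles around $0$ and $1$, so the maximum modulus principle gives the expansion at those two points as well.
\end{proof}

\end{document}
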